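# The critical Hölder exponent $3-2\sqrt2$ for a self-adaptive viscosity subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subgradient extragradient methods evaluate the operator at infeasible points. We determine how regular the operator must be there for the viscosity method with non-monotone step sizes studied by Rehman et al. We consider solvable problems whose operator is Lipschitz continuous on the feasible set and satisfies a Hölder condition of order $\alpha\in(0,1)$ across it. The viscosity mapping is assumed to take feasible values. If $\alpha\le 3-2\sqrt2$, then for every admissible choice of parameters the method diverges on some problem in $\mathbb R^6$ that is monotone on the feasible set. If $\alpha>3-2\sqrt2$ and the parameter sequences are non-increasing, we find the necessary and sufficient condition on the step size increments for strong convergence on all such monotone problems in Hilbert spaces. We also find the corresponding condition for finite-dimensional problems all of whose solutions are Minty solutions.

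**Keywords:** variational inequality problem, subgradient extragradient method, non-monotone step size, Hölder continuity, strong convergence, counterexample

**MSC 2020:** 47H05, 47J20, 47J25, 65K15

## 1 Introduction

This article asks how much regularity an operator needs outside the feasible set for a self-adaptive subgradient extragradient method to converge. Throughout, $\mathcal M$ is a nonempty closed convex set in a real Hilbert space $\mathcal E$, and $\mathcal K:\mathcal E\to\mathcal E$. We write $\Omega$ for the solution set of the problem
$$\text{find } r\in\mathcal M\ \text{ such that }\ \langle\mathcal K(r),y-r\rangle\ge0\quad\forall y\in\mathcal M.\tag{VIP}$$
Rehman et al. [13] state strong convergence theorems for four methods under the following conditions:

($\mathcal K$1) $\Omega\ne\emptyset$.

($\mathcal K$2) $\mathcal K$ is quasimonotone on $\mathcal M$.

($\mathcal K$3) $\mathcal K$ is $L$-Lipschitz continuous on $\mathcal M$.

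($\mathcal K$4) $\mathcal K$ is sequentially weakly continuous on $\mathcal E$.

Korpelevich's extragradient method [5] projects twice onto $\mathcal M$ in each iteration and evaluates $\mathcal K$ only on $\mathcal M$. Censor et al. [2] replaced the second projection by a projection onto a half-space $\mathcal E_n\supset\mathcal M$:
$$y_n=P_{\mathcal M}(u_n-\rho\mathcal K(u_n)),\qquad u_{n+1}=P_{\mathcal E_n}(u_n-\rho\mathcal K(y_n)).$$
The iterates can now leave $\mathcal M$. Strong convergence is obtained by adding a Halpern or viscosity step [6,10]. To avoid knowing $L$, one uses the rule
$$\rho_{n+1}=\min\Big\{\rho_n+\varphi_n,\ \frac{\mu\|u_n-y_n\|}{\|\mathcal K(u_n)-\mathcal K(y_n)\|}\Big\},\tag{1}$$
either in its monotone form $\varphi_n=0$ [17] or with summable increments $\varphi_n\ge0$ [7,15].

The analyses in [2,6,7,15,17] assume Lipschitz continuity on all of $\mathcal E$, which keeps the steps in (1) away from zero. Lemmas 3.1 and 3.2 of [13] derive the same lower bound by applying ($\mathcal K$3) to the pair $(u_n,y_n)$, although $u_n$ need not lie in $\mathcal M$. Replacing $\mathcal K$ by $\mathcal K\circ P_{\mathcal M}$ would justify this, but would bring back the second projection.

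Weaker regularity has been handled by other algorithms. These include adaptive methods for locally Lipschitz monotone operators [8,12], adaptive gradient methods for Hölder smooth convex minimization [11], and extragradient methods using Hölder constants or a line search [18]. We keep rule (1) unchanged and measure regularity across $\mathcal M$ as follows, where $\delta(u)=\operatorname{dist}(u,\mathcal M)$:
$$\|\mathcal K(u)-\mathcal K(P_{\mathcal M}u)\|\le H\big(\delta(u)+\delta(u)^\alpha\big)\quad\text{for some $H$ and all }u\in\mathcal E.\tag{H$_\alpha$}$$

We consider problems that satisfy ($\mathcal K$1), ($\mathcal K$3) and (H$_\alpha$), together with a starting point in $\mathcal M$ and a viscosity contraction $g:\mathcal E\to\mathcal M$. We distinguish two classes of them.

- $\mathcal P_1(\alpha)$: the operator is monotone on $\mathcal M$, and $\mathcal E$ is arbitrary.
- $\mathcal P_2(\alpha)$: $\dim\mathcal E<\infty$, and every $r\in\Omega$ is a Minty solution, that is, $\langle\mathcal K(y),y-r\rangle\ge0$ for all $y\in\mathcal M$.

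The Minty property holds for pseudomonotone operators. It also holds for quasimonotone operators without zeros on a set $\mathcal M$ with nonempty interior.

Let $\gamma_n$ be the viscosity parameters. For a finite interval $I$ of indices, put $\gamma(I)=\sum_{n\in I}\gamma_n$ and $\varphi(I)=\sum_{n\in I}\varphi_n$. For $p\in\{1,2\}$ we use the condition
$$\min I_k\to\infty\ \text{ and }\ \inf_k\gamma(I_k)>0\quad\Longrightarrow\quad |I_k|\,\varphi(I_k)^p\to\infty\tag{R$_p$}$$
on sequences of intervals. When $\gamma_n\asymp n^{-a}$ with $0<a\le1$, it says that $\varphi_n/\gamma_n^{1+1/p}\to\infty$.

Our main result concerns $0<\alpha<1$ and non-increasing sequences $\{\gamma_n\}$, $\{\varphi_n\}$. *The viscosity method with rule (1) converges strongly to a solution on every problem in $\mathcal P_p(\alpha)$ if and only if*
$$\alpha>\alpha_*:=3-2\sqrt2\quad\textit{and}\quad(\mathrm R_p)\textit{ holds.}$$
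The counterexamples satisfy ($\mathcal K$1)–($\mathcal K$4), so Theorems 3.5–3.8 of [13] are false as stated. On the other hand, within these classes suitable increments allow any exponent above $\alpha_*\approx0.17$, while the monotone rule allows no exponent below $1$.

The constant $\alpha_*$ comes from a ratio argument of the kind used in the oscillation theory of delay difference equations [4]. The proof for monotone operators adapts a velocity estimate for Tikhonov flows [3]. Linear and quadratic thresholds for viscosity iterations with *prescribed* vanishing parameters appear in [19]. Here the iteration produces its own steps, and the task is to decide whether they recover after a collapse.

Section 2 lists the results we quote. Section 3 proves convergence and constructs the counterexamples. Section 4 treats specific parameters and shows that the feasibility of $g$ cannot be dropped.

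## 2 Preliminaries

We denote the normal cone of $\mathcal M$ by $N_{\mathcal M}$. The projection $P_{\mathcal M}$ is nonexpansive, and $y=P_{\mathcal M}u$ exactly when $y\in\mathcal M$ and $u-y\in N_{\mathcal M}(y)$.

In both classes, $\Omega$ coincides with the set of Minty solutions, so it is closed and convex. If $g$ has contraction constant $\xi<1$, there is therefore a unique point $r^*=P_\Omega g(r^*)$. We put $B=\mathrm{Id}-g$ and $\sigma=1-\xi$, so that
$$\langle Bu-Bv,u-v\rangle\ge\sigma\|u-v\|^2 .$$

**Lemma 2.1.** [16] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-q_n)a_n+q_nb_n+e_n$ for large $n$. If $q_n\in[0,1]$, $\sum q_n=\infty$, $\limsup b_n\le0$, $e_n\ge0$ and $\sum e_n<\infty$, then $a_n\to0$.*

**Lemma 2.2.** [1,14] *If $G:\mathcal M\to\mathcal E$ is monotone and continuous, then $A=G+N_{\mathcal M}$ is maximal monotone. Its graph is sequentially closed in the weak $\times$ strong topology. For $\rho>0$, the resolvent $(\mathrm{Id}+\rho A)^{-1}$ is nonexpansive on $\mathcal E$, and $\|v-(\mathrm{Id}+\rho A)^{-1}v\|\le\rho\|w\|$ whenever $w\in Av$.*

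**Lemma 2.3.** [9] *For $0<\alpha\le1$, a real $\alpha$-Hölder function on a subset of a metric space extends to the whole space with the same Hölder constant.*

## 3 Main results

The following method is Algorithm 3 of [13]. For $\varphi_n=0$ it is Algorithm 1 of [13]. We omit the test that stops at $u_n=y_n$; this equality never occurs in our counterexamples.

---

**Algorithm 1** (Viscosity subgradient extragradient method with rule (1))

**Step 0:** Take $u_1\in\mathcal M$ and *admissible parameters*: $\rho_1>0$, $\mu\in(0,1)$, $\gamma_n\in(0,1)$ and $\varphi_n\ge0$, with $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum\varphi_n<\infty$.

**Step 1:** Put $y_n=P_{\mathcal M}(u_n-\rho_n\mathcal K(u_n))$.

**Step 2:** Put $t_n=P_{\mathcal E_n}(u_n-\rho_n\mathcal K(y_n))$, where
$$\mathcal E_n=\{z:\langle u_n-\rho_n\mathcal K(u_n)-y_n,z-y_n\rangle\le0\}.$$

**Step 3:** Put $u_{n+1}=\gamma_ng(u_n)+(1-\gamma_n)t_n$.

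**Step 4:** Define $\rho_{n+1}$ by (1), reading the quotient as $+\infty$ if its denominator vanishes. Increase $n$ and return to Step 1.

---

We write
$$d_n=\|u_n-y_n\|,\quad D_n=\|\mathcal K(u_n)-\mathcal K(y_n)\|,\quad\delta_n=\delta(u_n),\quad\beta_n=\rho_n+\varphi_n-\rho_{n+1}\ge0 .$$
An index $n$ is a *cut* if $\beta_n>0$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 3.1.** *For any operator $\mathcal K$ we have $\|t_n-y_n\|\le\rho_nD_n$ and, for all $z\in\mathcal M$,*
$$\|t_n-z\|^2\le\|u_n-z\|^2-d_n^2+\rho_n^2D_n^2-2\rho_n\langle\mathcal K(y_n),y_n-z\rangle.\tag{2}$$

**Proof.** The definition of $\mathcal E_n$ gives $y_n=P_{\mathcal E_n}(u_n-\rho_n\mathcal K(u_n))$, which proves the first claim. Since $z\in\mathcal E_n$,
$$\begin{aligned}\|t_n-z\|^2&\le\|u_n-\rho_n\mathcal K(y_n)-z\|^2-\|u_n-\rho_n\mathcal K(y_n)-t_n\|^2\\&=\|u_n-z\|^2-d_n^2-\|t_n-y_n\|^2\\&\quad+2\langle u_n-\rho_n\mathcal K(y_n)-y_n,t_n-y_n\rangle-2\rho_n\langle\mathcal K(y_n),y_n-z\rangle .\end{aligned}$$
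As $t_n\in\mathcal E_n$, the first inner product is at most $\rho_nD_n\|t_n-y_n\|$. Completing the square gives (2). □

**Lemma 3.2.** *Consider a problem in $\mathcal P_1(\alpha)$ or $\mathcal P_2(\alpha)$, where $0<\alpha<1$. Then*
$$\delta_{n+1}\le\rho_nD_n,\qquad D_n\le C(d_n+\delta_n^\alpha),\qquad\delta_n\le d_n.\tag{3}$$
*Moreover, $\sum\beta_n<\infty$, $\rho_n\to\rho\ge0$, and $\{u_n\},\{y_n\},\{t_n\}$ are bounded. For large $n$ and all $z$ in any fixed bounded subset of $\Omega$,*
$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2\gamma_n\langle Bu_n,u_n-z\rangle-cd_n^2+C(\gamma_n^2+\beta_n^2).\tag{4}$$
*For every interval $I$,*
$$\sum_{n\in I}d_n^2\le C(1+\gamma(I)).\tag{5}$$
*If $\rho=0$, then $d_n$, $D_n$ and $\|u_n-t_n\|$ tend to zero.*

**Proof.** The function $\delta$ is convex and $g(u_n)\in\mathcal M$, so $\delta_{n+1}\le\delta(t_n)\le\rho_nD_n$. Also $\delta_n\le d_n$ and $\|P_{\mathcal M}u_n-y_n\|\le d_n$. Hence $D_n\le H(\delta_n+\delta_n^\alpha)+Ld_n$, and (3) follows.

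Telescoping gives $\sum\beta_n\le\rho_1+\sum\varphi_n$, so $\{\rho_n\}$ converges. From $\rho_{n+1}D_n\le\mu d_n$ and $D_n\le C(d_n+1)$ we get
$$\rho_nD_n\le(\mu+C\beta_n)d_n+C\beta_n .$$
Since $\mu<1$, inequality (2) yields, for $z\in\Omega$ and large $n$,
$$\|t_n-z\|^2\le\|u_n-z\|^2-2cd_n^2+C\beta_n^2.\tag{6}$$
Thus
$$\|u_{n+1}-z\|\le(1-\sigma\gamma_n)\|u_n-z\|+\gamma_n\|Bz\|+C\beta_n ,$$
and $\{u_n\}$ is bounded. By (6), so are $\{t_n\}$ and $\{y_n\}$.

Next, $u_{n+1}=t_n-\gamma_nBu_n+\gamma_n(u_n-t_n)$. For $z$ in a bounded set this gives
$$\|u_{n+1}-z\|^2=\|t_n-z\|^2-2\gamma_n\langle Bu_n,u_n-z\rangle+O\big(\gamma_n\|u_n-t_n\|+\gamma_n^2\big).\tag{7}$$
Here $\|u_n-t_n\|\le d_n+\rho_nD_n\le C(d_n+\beta_n)$. Young's inequality and (6) give (4), and summing (4) gives (5).

Finally, $\{D_n\}$ and $\{\mathcal K(u_n)\}$ are bounded, and $d_n\le\delta_n+\rho_n\|\mathcal K(u_n)\|$. The last assertion now follows from (3). □

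For $\eta>0$, call an index *$\eta$-active* if $d_n\ge\eta\rho_n$. The next lemma shows that the step recovers within a bounded number of active iterations, however small it has become. It rests on the identity
$$\alpha_*(1+q)-q(1-q)=(q-q_*)^2,\qquad q_*=\sqrt2-1.\tag{8}$$

**Lemma 3.3.** *In the setting of Lemma 3.2, suppose that $\alpha>\alpha_*$, $\rho=0$, and $\{\gamma_n\},\{\varphi_n\}$ are non-increasing. Fix $\eta>0$ and put $J=\lceil2/(\alpha-\alpha_*)\rceil$.*

*(i) Let $I$ be an interval of $\eta$-active indices with $\min I$ large enough. Then $\rho_{n+1}\ge\rho_n$ for $n\in I$, and only the first $J$ indices of $I$ can be cuts.*

*(ii) Assume (R$_p$). If $I_k$ are intervals of $\eta$-active indices with $\min I_k\to\infty$ and $\inf_k\gamma(I_k)>0$, then $\sum_{n\in I_k}\rho_n^p\to\infty$.*

**Proof.** (i) Put $G_n=D_n/(\mu\eta)$. For large $n$ we have $G_n\le1/2$ and $\rho_n<1$. At a cut $n\in I$, we have $G_n>0$ and
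$$\rho_{n+1}=\mu d_n/D_n\ge\rho_n/G_n\ge2\rho_n.\tag{9}$$
Hence the steps do not decrease on $I$. If $n$ is not a cut, then $\rho_{n+1}\ge\varphi_n\ge\varphi_{n+1}$, so $\rho_{n+1}+\varphi_{n+1}\le2\rho_{n+1}$. By (9), the index $n+1$ is then not a cut if it lies in $I$. The cuts therefore form an initial segment of $I$.

Suppose that $n$ and $n+1$ are cuts in $I$. Insert $d_{n+1}=\rho_{n+2}D_{n+1}/\mu$ in (3) and absorb this term on the left. This gives $D_{n+1}\le C(\rho_nD_n)^\alpha$. With $\alpha'=(\alpha+\alpha_*)/2$, we obtain for large $n$
$$G_{n+1}\le(\rho_nG_n)^{\alpha'} .$$
At each cut write $G_n=\rho_n^{q_n}$. Then $q_n>0$. Also $1>\rho_{n+1}\ge\rho_n^{1-q_n}$ by (9), so $q_n<1$. We have
$$\rho_n^{(1-q_n)q_{n+1}}\le G_{n+1}\le\rho_n^{\alpha'(1+q_n)},$$
and (8) gives
$$q_{n+1}\ge\alpha'\,\frac{1+q_n}{1-q_n}\ge q_n+\alpha'-\alpha_* .$$
All these exponents lie in $(0,1)$, so there are at most $J$ cuts.

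(ii) Since $\gamma_n\to0$, we have $|I_k|\to\infty$. Form $I_k'$ by taking the first $\lfloor|I_k|/2\rfloor$ indices of $I_k$ and removing the first $J$. Monotonicity of $\{\gamma_n\}$ gives $\gamma(I_k')\ge\gamma(I_k)/3-o(1)$. By (i), $\rho_n\ge\varphi(I_k')$ at every index of $I_k$ after $I_k'$. Thus $\sum_{I_k}\rho_n^p\ge|I_k'|\varphi(I_k')^p\to\infty$. □

**Theorem 3.4.** *Let $\alpha_*<\alpha<1$ and $p\in\{1,2\}$. Suppose that the parameters are admissible, $\{\gamma_n\}$ and $\{\varphi_n\}$ are non-increasing, and (R$_p$) holds. Then Algorithm 1 converges strongly to $r^*=P_\Omega g(r^*)$ on every problem in $\mathcal P_p(\alpha)$.*

**Proof.** Put $a_n=\|u_n-r^*\|^2$ and $\ell_n=\langle g(r^*)-r^*,u_n-r^*\rangle$. By (4),
$$a_{n+1}\le(1-2\sigma\gamma_n)a_n+\gamma_n\big(2\ell_n-cd_n^2/\gamma_n+C\gamma_n\big)+C\beta_n^2.\tag{10}$$
We have $\limsup\ell_n\le0$ along any subsequence whose weak cluster points lie in $\Omega$.

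Let $A=\mathcal K+N_{\mathcal M}$, so that $\Omega=A^{-1}(0)$. Step 1 gives
$$w_n:=\frac{u_n-y_n}{\rho_n}-\mathcal K(u_n)+\mathcal K(y_n)\in Ay_n,\qquad\|w_n\|\le\frac{d_n}{\rho_n}+D_n.\tag{11}$$
If $d_n/\rho_n\to0$ along a subsequence, then $d_n\to0$ and $w_n\to0$ along it, by (3). Its weak cluster points then lie in $\Omega$. This follows from Lemma 2.2 if $p=1$, and from continuity on $\mathcal M$ if $p=2$.

**Case 1: $\rho>0$.** Along any subsequence on which $2\ell_n-cd_n^2/\gamma_n\ge0$, we have $d_n/\rho_n\to0$ and hence $\limsup\ell_n\le0$. The bracket in (10) therefore has nonpositive upper limit, and Lemma 2.1 gives $a_n\to0$.

In the two remaining cases we show that all weak cluster points of $\{u_n\}$ lie in $\Omega$. The result then follows from (10) and Lemma 2.1.

**Case 2: $\rho=0$ and $p=2$.** Put $\Delta_n=\operatorname{dist}(u_n,\Omega)^2$. Taking $z=P_\Omega u_n$ in (4) gives
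$$\Delta_{n+1}\le\Delta_n+C_1\gamma_n+C\beta_n^2 .$$
Suppose that $\Delta_{N_k}\ge3\varepsilon>0$ with $N_k\to\infty$. Let $I_k$ be the longest interval ending at $N_k$ with $\gamma(I_k)\le\varepsilon/C_1$. Then $\min I_k\to\infty$, $\gamma(I_k)\to\varepsilon/C_1$, and $\Delta_n\ge\varepsilon$ on $I_k$ for large $k$.

By compactness and the observation after (11), there is $\eta>0$ such that every large $n$ with $\Delta_n\ge\varepsilon$ is $\eta$-active. Lemma 3.3(ii) gives $\sum_{I_k}d_n^2\ge\eta^2\sum_{I_k}\rho_n^2\to\infty$, contrary to (5). Hence $\Delta_n\to0$.

**Case 3: $\rho=0$ and $p=1$.** Put $\Theta(u)=\|u-(\mathrm{Id}+A)^{-1}u\|$. This function is $2$-Lipschitz, and by Lemma 2.2 it suffices to prove $\Theta(u_n)\to0$. We compare the iterates with a proximal sequence that has small residuals.

Fix $\eta\in(0,1)$ and $T>0$. For large $N$, let $m\le N$ be the largest index that is not $\eta$-active or satisfies $\gamma((m,N])\ge T$. Then $m\to\infty$ as $N\to\infty$. The possibly empty interval $I=(m,N]$ consists of $\eta$-active indices, and $\gamma(I)\le T+1$.

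Set $v_{m+1}=y_m$ if $m$ is not $\eta$-active, and $v_{m+1}=r^*$ otherwise. For large $N$, the set $Av_{m+1}$ contains a vector of norm at most $2\eta$, by (11). For $n\in I$ define
$$\varepsilon_n=\min\{\eta,\gamma_n/\rho_n\},\qquad v_{n+1}=\big(\mathrm{Id}+\rho_n(A+\varepsilon_nB)\big)^{-1}v_n .$$
By Lemma 3.3(i), $\varepsilon_n$ is non-increasing on $I$. Monotonicity and $0\in Ar^*$ give
$$(1+\sigma\rho_n\varepsilon_n)\|v_{n+1}-r^*\|\le\|v_n-r^*\|+\rho_n\varepsilon_n\|Br^*\| .$$
Consequently $\|v_n\|$ and $\|Bv_n\|$ are bounded by a constant $C_0$ independent of $\eta,T,N$.

The vector $e_n=(v_n-v_{n+1})/\rho_n$ belongs to $(A+\varepsilon_nB)v_{n+1}$. Lemma 2.2 gives
$$\|e_{m+1}\|\le(2+C_0)\eta,\qquad\|e_{n+1}\|\le\|e_n\|+C_0(\varepsilon_n-\varepsilon_{n+1}).$$
It follows that
$$\|e_n\|\le(2+2C_0)\eta\quad(n\in I),\qquad\Theta(v_{N+1})\le(2+3C_0)\eta.\tag{12}$$

Put $\hat v_n=v_n-\rho_n\varepsilon_nBv_{n+1}$. Since $\hat v_n-v_{n+1}\in\rho_nAv_{n+1}$ and $\mathcal K(y_n)\in Ay_n$,
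$$\rho_n\langle\mathcal K(y_n),y_n-v_{n+1}\rangle\ge\langle\hat v_n-v_{n+1},y_n-v_{n+1}\rangle .$$
Inserting this in (2) with $z=v_{n+1}$ yields
$$\|t_n-v_{n+1}\|^2\le\|u_n-\hat v_n\|^2-\|(u_n-y_n)-(\hat v_n-v_{n+1})\|^2+\rho_n^2D_n^2 .$$
Let $f_n=\|u_n-v_n\|^2$. By (12), $\|v_{n+1}-v_n\|=O(\rho_n)$. Hence, uniformly on $I$ as $N\to\infty$,
$$\|u_n-\hat v_n\|^2\le f_n+2\gamma_n\langle Bv_n,u_n-v_n\rangle+C(\gamma_n-\rho_n\varepsilon_n)+o(\gamma_n).$$
Combining the last two estimates with (7), we obtain
$$f_{n+1}\le(1-2\sigma\gamma_n)f_n+\rho_n^2D_n^2+C(\gamma_n-\rho_n\varepsilon_n)+o(\gamma_n).\tag{13}$$

The sum over $I$ of each of the three error terms tends to zero. For the first, use $\rho_n^2D_n^2\le\eta^{-2}D_n^2d_n^2$, together with (5) and $D_n\to0$. For the third, use $\gamma(I)\le T+1$. The second vanishes outside $I'=\{n\in I:\eta\rho_n<\gamma_n\}$, and its sum is at most $C\gamma(I')$. The set $I'$ is an initial segment of $I$ with $\sum_{I'}\rho_n\le(T+1)/\eta$, so Lemma 3.3(ii) forces $\gamma(I')\to0$.

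Thus (13) gives $f_{N+1}\le e^{-2\sigma\gamma(I)}f_{m+1}+o(1)$. Either $f_{m+1}=\|u_{m+1}-y_m\|^2=o(1)$, or $\gamma(I)\ge T$. With (12), we conclude that
$$\limsup_{N\to\infty}\Theta(u_{N+1})\le(2+3C_0)\eta+Ce^{-\sigma T},$$
where $C$ is independent of $\eta$ and $T$. Let $\eta\to0$ and $T\to\infty$. □

We turn to the counterexamples, which are built from two fields on $\mathbb C=\mathbb R^2$. Choose a smooth $2\pi$-periodic function $\psi\le0$ with $\psi'(\theta)=2$ for $\pi/6\le|\theta|\le\pi$. Let $Q\ge2$ bound $|\psi|$ and $|\psi'|$, and put $R=4Q$ and $\lambda=1/(64R)$.

Choose a smooth $2\pi$-periodic function $h$ with values in $[\lambda,1]$, equal to $\lambda$ for $|\theta|\le\pi/4$ and to $1$ for $\pi/3\le|\theta|\le\pi$. Checking the three ranges separated by $|\theta|=\pi/6$ and $|\theta|=\pi/3$ gives
$$\cos\theta+h(\theta)\psi'(\theta)\ge\tfrac12.\tag{14}$$
Define
$$F_1(x)=x,\qquad F_2(x)=-i\,h(\arg x)\,x,\qquad F_2(0)=0 .$$
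Both fields are Lipschitz and onto, with $\lambda|x|\le|F_p(x)|\le|x|$ and $\langle F_p(x),x\rangle\ge0$. The field $F_1$ is monotone. The field $F_2$ is a positive function times a monotone field, so it is pseudomonotone.

**Lemma 3.5.** *There are $\bar\rho,C>0$ with the following property. Let $F=F_p$, and if $p=2$ let $\{\gamma_n\}$ be non-increasing. Suppose that $x_k\in(0,1]$ and that, for $n\ge k$,*
$$x_{n+1}=\gamma_n+(1-\gamma_n)\big[x_n-\rho_nF(x_n-\rho_nF(x_n))\big],\qquad\rho_{n+1}=\rho_n+\varphi_n,\tag{15}$$
*with $0<\rho_n\le\bar\rho$. Then $x_n\to0$ and $\gamma_n/4\le|x_{n+1}|\le1$. If $\gamma_j\le1/8$ on $I=[k,n]$, then also*
$$|x_{n+1}|\ge\tfrac14\gamma(I)\exp\Big(-C\sum_{j\in I}(\gamma_j+\rho_j^p)\Big).\tag{16}$$

**Proof.** Apply (2) with $\mathcal M=\mathbb C$ and $z=0$. For small $\bar\rho$, the bracket in (15) has modulus at most $(1-\lambda^2\rho_k^2/2)^{1/2}|x_n|$. Hence $|x_n|\le1$ and $x_n\to0$.

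For $p=1$, the lower bounds follow from $x_{n+1}\ge\gamma_n+(1-\gamma_n)(1-\rho_n)x_n$.

Let $p=2$, and put $\epsilon_n=\gamma_n/\rho_n$, a non-increasing sequence. Suppose first that $|\arg x_n|\le\pi/6$ and $|x_n|<16R\epsilon_n$. The intermediate point $x_n(1+i\rho_n\lambda)$ has argument at most $\pi/4$ in absolute value. The $F$-term in the bracket thus has modulus at most $2\rho_n\lambda|x_n|\le\gamma_n/2$. Therefore $x_{n+1}=(1-\gamma_n)x_n+\gamma_nx'$ with $|x'-1|\le1/2$. This gives $|\arg x_{n+1}|\le\pi/6$ and
$$\operatorname{Re}x_{n+1}\ge(1-\gamma_n)\operatorname{Re}x_n+\gamma_n/2.\tag{17}$$
So (17) holds until the first index $l\ge k$ with $|x_l|\ge16R\epsilon_l$, and forever if there is no such index.

For $n\ge l$ we have $\epsilon_n\le1/(16R)$. Put $V_n=|x_n|+\epsilon_n\psi(\arg x_n)\le|x_n|$. Then $V_l\ge|x_l|/2\ge R\epsilon_l$.

Assume that $V_n\ge R\epsilon_n$. Then $|x_n|\le2V_n$, $\gamma_n/|x_n|\le\rho_n/R$ and $\gamma_n\le\rho_n$. With $\theta=\arg x_n$, the Lipschitz continuity of $F$ gives
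$$\frac{x_{n+1}}{(1-\gamma_n)x_n}=1+i\rho_nh(\theta)+\frac{\gamma_n}{x_n}+O(\rho_n^2).$$
Taking the modulus and the argument, we get
$$\begin{aligned}|x_{n+1}|&=(1-\gamma_n)|x_n|+\gamma_n\cos\theta+O(\rho_n^2|x_n|),\\ \arg x_{n+1}&=\theta+\rho_nh(\theta)-\gamma_n\sin\theta/|x_n|+O(\rho_n^2).\end{aligned}$$
Now use Taylor's formula for $\psi$, the inequality $\epsilon_{n+1}\psi\ge\epsilon_n\psi$, the bound $\epsilon_n\le|x_n|/R$, and (14). They give
$$\begin{aligned}V_{n+1}&\ge V_n+\gamma_n\Big(\frac12-\frac QR\Big)-(\gamma_n+C\rho_n^2)|x_n|\\&\ge(1-2\gamma_n-2C\rho_n^2)V_n+\frac{\gamma_n}4.\end{aligned}\tag{18}$$
For small $\bar\rho$, the coefficient of $V_n$ is positive and
$$(2\gamma_n+2C\rho_n^2)R\epsilon_n\le\gamma_n/8+2CR\rho_n\gamma_n\le\gamma_n/4 .$$
Thus $V_{n+1}\ge R\epsilon_n\ge R\epsilon_{n+1}$, and (18) holds for all $n\ge l$. Iterating (17) and (18), and using $V_l\ge\frac12\operatorname{Re}x_l$, proves both lower bounds. □

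**The common construction.** Let $\mathcal E=\mathbb C\times\mathbb R\times\mathbb R\times\mathbb C=\mathbb R^6$, with points $u=(x,\tau,s,z)$. Put
$$\mathcal M=\{z=0\},\qquad g\equiv(1,0,0,0),\qquad u_1=(1,1,0,0).$$
Fix $\alpha\in(0,1)$ and $F=F_p$. The operator will be
$$\begin{aligned}\mathcal K(u)&=\big(F(x),\,0,\,0,\,s-\kappa(x,\tau)\big)+b(u),\\ \kappa(x,\tau)&=\min\{|x|,\ 2\operatorname{dist}((x,\tau),\mathcal T)\}.\end{aligned}\tag{19}$$
The set $\mathcal T\subset\mathbb C\times\mathbb R$ and the $\alpha$-Hölder map $b$, which vanishes on $\mathcal M$, are chosen below.

The first term of $\mathcal K$ has a Lipschitz constant $L_0$ independent of $\mathcal T$. For $u,u'\in\mathcal M$ we have $\langle\mathcal K(u),u'-u\rangle=\langle F(x),x'-x\rangle$. Hence $\mathcal K$ is monotone on $\mathcal M$ if $p=1$, and pseudomonotone on $\mathcal M$ if $p=2$. It satisfies ($\mathcal K$1)–($\mathcal K$4) and (H$_\alpha$), with
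$$\Omega=\{x=0,\ z=0\},\qquad r^*=0 .$$

Multiplying $\mathcal K$ by a positive constant has the same effect on the iterates as multiplying $\rho_1$ and all $\varphi_n$ by that constant. This does not affect (R$_p$), so we may assume that
$$\rho_1+\sum\varphi_n\le\min\{\bar\rho,\ \mu/L_0,\ 1/4\}.$$
In particular, no index with $u_n\in\mathcal M$ is a cut.

The normal vector of $\mathcal E_n$ is orthogonal to $\mathcal M$. Thus $u_n=(x_n,\tau_n,0,z_n)$ for all $n$, where $\tau_n=\prod_{j<n}(1-\gamma_j)$ decreases strictly to zero. This coordinate keeps the points of different iterations apart.

Write $\mathcal K_z$ for the last component of $\mathcal K$ and $\bar x_n$ for the first component of $y_n$. Put
$$\nu_n=z_n-\rho_n\mathcal K_z(u_n),\qquad\nu_n'=z_n-\rho_n\mathcal K_z(y_n).$$
Let $\Pi_n$ be the projection onto $\{z\in\mathbb C:\langle\nu_n,z\rangle\le0\}$, which is the identity if $\nu_n=0$. The iteration reads
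$$x_{n+1}=\gamma_n+(1-\gamma_n)(x_n-\rho_nF(\bar x_n)),\qquad z_{n+1}=(1-\gamma_n)\Pi_n\nu_n'.\tag{20}$$

The set $\mathcal T$ will consist of the points $(x_m,\tau_m)$ for an increasing sequence of *exit indices* $m$. Hence $\kappa(x,\tau_n)>0$ whenever $x\ne0$ and $n$ is not an exit index.

Call step $n$ *ordinary* if $z_n=0$, $x_n\ne0$ and $n$ is not an exit index. In such a step $\nu_n>0$ and $\nu_n'\ge0$. So $z_{n+1}=0$ and (15) holds, whatever the remaining choices of $\mathcal T$ and $b$.

We prescribe $b$ only at the infeasible iterates, and we ensure that for distinct such iterates
$$\|b(u_n)\|\le2|z_n|^\alpha,\qquad\|u_n-u_l\|\ge\tfrac12\max\{|z_n|,|z_l|\}.\tag{21}$$
Together with $b|_{\mathcal M}=0$, these bounds make $b$ $\alpha$-Hölder, with constant $8$, on the set where it is prescribed. Lemma 2.3, applied to each real coordinate, then extends it to $\mathcal E$.

The construction proceeds in stages. A stage starts at an index $k$ with $z_k=0$ and $x_k\in(0,1]$. The first starts at $k=1$.

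*Approach.* Take ordinary steps up to a large index $m$ with $\max\{\gamma_m,\gamma_{m+1}\}\le\gamma_{m-1}$. There are infinitely many such $m$, since $\gamma_n\to0$. By Lemma 3.5, $x_m\ne0$ is as small as we wish, and $\gamma_m,\gamma_{m+1}\le4|x_m|$. We also require $\gamma_n\le1/8$ for $n\ge m$. In the next two steps, implied constants may depend on $\rho_k$, but not on $m$ or on the number $\zeta$ introduced below.

*Exit.* Add $(x_m,\tau_m)$ to $\mathcal T$. This does not change $\kappa(x,\tau)$ if $x=0$ or $|x|\ge2|x_m|$. For large $m$, it therefore preserves the finitely many values of $\kappa$ used in earlier non-ordinary steps.

Now $\nu_m=0$. The earlier points of $\mathcal T$ have nonzero first components, so $\kappa(\bar x_m,\tau_m)=2\rho_m|F(x_m)|$ for large $m$. Thus
$$z_{m+1}=2(1-\gamma_m)\rho_m^2|F(x_m)|\asymp|x_m| .$$

*Steering.* Let $0<\zeta\le z_{m+1}/2$, and abbreviate $\gamma=\gamma_{m+1}$. Choose $\bar x$ and $\bar s$ with
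$$F(\bar x)=\frac1{\rho_{m+1}}\Big(x_{m+1}+\frac\gamma{1-\gamma}\Big),\qquad\bar s=\kappa(\bar x,\tau_{m+1})+\frac1{\rho_{m+1}}\Big(z_{m+1}-\frac\zeta{1-\gamma}\Big).$$
Put $y=(\bar x,\tau_{m+1},\bar s,0)$, and prescribe $b(u_{m+1})$ so that $\mathcal K(u_{m+1})=(u_{m+1}-y)/\rho_{m+1}$. Then $y_{m+1}=y$ and $\nu_{m+1}=0$, and (20) gives
$$u_{m+2}=(0,\tau_{m+2},0,\zeta).\tag{22}$$

The numbers $x_{m+1},\bar x,\bar s$ are $O(|x_m|)$. Hence $\|b(u_{m+1})\|$ and $D_{m+1}$ are $O(z_{m+1})$. Fix $m$ so large that $\|b(u_{m+1})\|\le z_{m+1}^\alpha$ and that $z_{m+1}$ is at most half of every earlier nonzero $|z_n|$. Since $d_{m+1}\ge z_{m+1}$, the step $\rho_{m+2}$ is bounded below independently of $\zeta$.

*Ending.* This part differs between the examples. In each of them we fix $N\ge m+2$ and prescribe $b$ at $u_{m+2},\dots,u_N$ so that, for small $\zeta$:

- the first bound in (21) holds;
- $z_{m+2},\dots,z_N$ are nonzero and tend to zero with $\zeta$;
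- $z_{N+1}=0$ and $x_{N+1}\in(0,1]$.

The numbers $\tau_n$ are distinct and independent of $\zeta$, so the second bound in (21) also holds for small $\zeta$. We fix such a $\zeta$ and start the next stage at $N+1$.

Later stages change neither the ordinary steps nor the operator values used in the other steps. By induction, Algorithm 1 applied to the completed operator produces the sequence we have described. At each index $z_n\ne0$ or $x_n\ne0$, so $u_n\ne y_n$.

**Theorem 3.6.** *For every choice of admissible parameters there is a problem in $\mathbb R^6$ that belongs to $\mathcal P_1(\alpha)\cap\mathcal P_2(\alpha)$ for all $0<\alpha\le\alpha_*$, satisfies ($\mathcal K$1)–($\mathcal K$4), and on which Algorithm 1 diverges. Its iterates cluster both at $r^*$ and at a point at distance $1$ from $\Omega$.*

**Proof.** Condition (H$_{\alpha_*}$) implies (H$_\alpha$) for smaller $\alpha$. We therefore use the construction with $F=F_1$ and $\alpha=\alpha_*$. Write $q=q_*$, so that
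$$q(1-q)=\alpha(1+q),\qquad q(1-\alpha)=2\alpha .$$
In stage $j$, put $\hat x_n=1-\prod_{l=m+2}^{n-1}(1-\gamma_l)$ and fix $N\ge m+3$ with $\hat x_N>1-1/j$. All limits below are taken as $\zeta\to0$, with $m$ and $N$ fixed.

Prescribe $b(u_{m+2})=(0,0,0,\zeta^\alpha)$. By (22), $y_{m+2}=(0,\tau_{m+2},0,0)$, $d_{m+2}=\zeta$ and $D_{m+2}=\zeta^\alpha$. For small $\zeta$ we have $\nu_{m+2}<0<\nu_{m+2}'=\zeta$, and
$$x_{m+3}=\gamma_{m+2},\qquad z_{m+3}=(1-\gamma_{m+2})\zeta,\qquad\rho_{m+3}=\mu\zeta^{1-\alpha}.$$
Thus the following statements hold for $n=m+3$:
$$x_n\to\hat x_n,\qquad\rho_n\to0,\qquad|z_n|=o(\rho_n),\qquad\rho_n^q\le2|z_n|^\alpha.\tag{23}$$

Suppose that (23) holds for some $n<N$. Prescribe
$$b(u_n)=(0,0,0,i\rho_n^q),$$
which satisfies the first bound in (21). Then $y_n=((1-\rho_n)x_n,\tau_n,0,0)$.

Let $\kappa_n$ and $\kappa_n'$ be the values of $\kappa$ at $u_n$ and $y_n$. We have $\kappa_n\to\kappa(\hat x_n,\tau_n)>0$ and $\kappa_n'-\kappa_n=O(\rho_n)$. Moreover,
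$$\nu_n=z_n+\rho_n\kappa_n-i\rho_n^{1+q},\qquad\nu_n'-\nu_n=i\rho_n^{1+q}+O(\rho_n^2).$$
Both $\nu_n/\rho_n$ and $\nu_n'/\rho_n$ tend to the same positive real number. Hence $\Pi_n\nu_n'$ is the component of $\nu_n'-\nu_n$ orthogonal to $\nu_n$, and
$$|z_{n+1}|=(1-\gamma_n+o(1))\rho_n^{1+q}.$$
Also $d_n=(\hat x_n+o(1))\rho_n$ and $D_n=(1+o(1))\rho_n^q$. Whatever the value of $\varphi_n$, rule (1) therefore gives, for small $\zeta$,
$$\rho_n\le\rho_{n+1}\le\rho_n^{1-q}.$$
The first three statements in (23) follow for $n+1$. The fourth follows from
$$\rho_{n+1}^q\le\rho_n^{q(1-q)}=\big(\rho_n^{1+q}\big)^\alpha\le2|z_{n+1}|^\alpha .$$

So (23) holds up to $n=N$. Prescribe $b(u_N)=(0,0,0,\kappa_N-\kappa_N')$, with $\kappa_N$ and $\kappa_N'$ defined as before. Its norm is $O(\rho_N)$, so (23) gives the first bound in (21). Now $\nu_N=\nu_N'$, whence $z_{N+1}=0$. The first component has followed the first equation of (15) since step $m+3$, so $x_{N+1}\in(0,1]$. This is a valid ending.

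Taking $\zeta$ small enough, we also have $x_N>1-1/j$. Along the stages, $u_{m+2}\to0=r^*$ and $u_N\to(1,0,0,0)$. □

**Theorem 3.7.** *Let $0<\alpha<1$ and $p\in\{1,2\}$. Suppose that the parameters are admissible, $\{\gamma_n\}$ is non-increasing, and (R$_p$) fails. Then some problem in $\mathcal P_p(\alpha)$, posed in $\mathbb R^6$ and satisfying ($\mathcal K$1)–($\mathcal K$4), gives*
$$0=\liminf_{n\to\infty}\operatorname{dist}(u_n,\Omega)<\limsup_{n\to\infty}\operatorname{dist}(u_n,\Omega).$$

**Proof.** There are $c_2,C_2>0$ and intervals $I$, starting arbitrarily late, with
$$c_2\le\gamma(I)\le c_2+1,\qquad|I|\varphi(I)^p\le C_2 .$$
The upper bound on $\gamma(I)$ is obtained by shortening the intervals. Use the construction with $F=F_p$. In each stage choose $m$ so that $m+3=\min I$ for such an interval.

Take $N=m+2$ and $b(u_{m+2})=(0,0,0,-\zeta^\alpha)$. Then $\nu_{m+2}$ and $\nu_{m+2}'$ are positive, and
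$$z_{m+3}=0,\qquad x_{m+3}=\gamma_{m+2},\qquad\rho_{m+3}\le\zeta^{1-\alpha}.$$
This is a valid ending. Choose $\zeta$ with $\zeta^{1-\alpha}\le1/|I|$, and place the next exit index after $I$.

On $I$ we have $\rho_n\le1/|I|+\varphi(I)$, so $\sum_I\rho_n^p\le2(1+C_2)$. By (16), $|x_{\max I+1}|$ has a positive lower bound independent of the stage. On the other hand, $u_{m+2}\to0$ along the stages. □

Theorems 3.4, 3.6 and 3.7 together give the classification.

**Corollary 3.8.** *Let $0<\alpha<1$ and $p\in\{1,2\}$, and take admissible parameters with $\{\gamma_n\}$ and $\{\varphi_n\}$ non-increasing. Algorithm 1 converges strongly to a solution on every problem in $\mathcal P_p(\alpha)$ if and only if $\alpha>3-2\sqrt2$ and (R$_p$) holds.*

## 4 Illustrations

**Example 4.1** (Power sequences). Let $\gamma_n\asymp n^{-a}$ with $0<a\le1$, and let $\{\varphi_n\}$ be non-increasing. Then
$$(\mathrm R_p)\iff\varphi_n/\gamma_n^{1+1/p}\to\infty .$$
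Indeed, Hölder's inequality gives $|I|\big(\sum_I\gamma_n^{1+1/p}\big)^p\ge\gamma(I)^{p+1}$, so the limit condition implies (R$_p$). For the converse, apply (R$_p$) to $I_n=[n,n+\lceil n^a\rceil)$ and use $|I_n|\varphi(I_n)^p\le\lceil n^a\rceil^{p+1}\varphi_n^p$.

Table 1 records the outcome for $\gamma_n=1/(n+2)$ and $\varphi_n=100/(n+1)^\vartheta$.

**Table 1:** Classes on which strong convergence to a solution is guaranteed

| Increments | $0<\alpha\le3-2\sqrt2$ | $3-2\sqrt2<\alpha<1$ |
|---|---|---|
| $1<\vartheta<3/2$ | neither | $\mathcal P_1(\alpha)$ and $\mathcal P_2(\alpha)$ |
| $3/2\le\vartheta<2$ | neither | $\mathcal P_1(\alpha)$ only |
| $\vartheta\ge2$, or $\varphi_n=0$ | neither | neither |

The experiments in [13] use this $\gamma_n$ with $\vartheta=2$, the smallest exponent that fails for monotone operators. The value $\vartheta=1.1$, used for a different method in [15], falls in the first row.

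**Example 4.2** (The inertial methods). Algorithms 2 and 4 of [13] allow the inertial parameters $\chi_n=0$. Their auxiliary points $s_n=(1-\gamma_n)u_n$ then follow Algorithm 1 with $g=0$ and viscosity parameters $\gamma_{n+1}$. Translating the problem of Theorem 3.6 by $-(1,0,0,0)$ preserves $\mathcal M$ and makes $g=0$. Thus all four algorithms of [13] can diverge under ($\mathcal K$1)–($\mathcal K$4), even when $\mathcal K$ is monotone on $\mathcal M$.

**Example 4.3** (Infeasible viscosity mappings). If $g$ may take values outside $\mathcal M$, divergence is possible for every $\alpha\in(0,1)$ and all admissible parameters. Use the construction with $F=F_1$ and $g(u)=(1,0,0,\omega(\tau))$. This adds $\gamma_n\omega(\tau_n)$ to $z_{n+1}$ in (20).

Choose $N$ as in Theorem 3.6. Prescribe $b(u_n)=(0,0,0,-z_n^\alpha)$ for $m+2\le n\le N$, and $\omega(\tau_n)=\rho_{n+1}/\gamma_n$ for $m+2\le n<N$. Let $\omega$ vanish at all other $\tau_n$ and outside $(0,1)$, and interpolate linearly.

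In these steps $\nu_n$ and $\nu_n'$ are positive. Hence $z_n=\rho_n$ for $m+3\le n\le N$, and $z_{N+1}=0$. We have $\rho_{m+3}\le\zeta^{1-\alpha}$. For small $\zeta$ and $m+3\le n\le N$, induction gives $d_n\le2\rho_n$ and $D_n\ge\rho_n^\alpha/2$, so $\rho_{n+1}\le4\rho_n^{1-\alpha}$.

All these steps tend to zero with $\zeta$. The ending is therefore valid, $x_N\to\hat x_N$, and the slopes of $\omega$ can be kept below $1/2$ in absolute value. So $g$ is a contraction, and the iterates cluster at both $0$ and $(1,0,0,0)$.

## 5 Conclusion

For operators that are Lipschitz on the feasible set and viscosity mappings with feasible values, $3-2\sqrt2$ is the critical Hölder exponent of Algorithm 1 on both classes considered. At or below it, no admissible parameters guarantee convergence. Between it and $1$, and for non-increasing parameter sequences, convergence to a solution is guaranteed exactly under (R$_1$) for monotone problems in Hilbert spaces, and exactly under (R$_2$) for finite-dimensional problems whose solutions are Minty solutions. The convergence theorem does not cover nonzero inertia, solutions without the Minty property, or non-monotone operators in infinite dimensions.
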